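\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\topbit}{\mathrm{top}}

\title{Neural Active Learning Is Hard at Two Hidden Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether active learning can be computationally efficient when the labels come from a small ReLU network. The learner may request the exact output of the network at any point it chooses. For one hidden layer and Gaussian inputs, this is known to suffice. Under cryptographic assumptions, we show that with two hidden layers no polynomial-time learner does appreciably better than random guessing. For uniform inputs on the hypercube we assume only the hardness of Ring Learning with Errors. The same construction gives pseudorandom functions computed by majority circuits of depth three. This is the smallest possible depth, and earlier constructions from standard assumptions needed depth four. For Gaussian inputs in any fixed dimension $d$, we show that two-hidden-layer networks of size $S$ require time $S^{\Omega(d)}$, which matches exhaustive querying on a grid. This bound holds under either of two assumptions on sparse constraint systems.
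\end{abstract}

\section{Introduction}

Neural networks are usually trained on far more labels than one would like to pay for. Active learning tries to lower this cost by letting the algorithm decide which labels it sees. The algorithm may select points from a stream or from a pool. In the strongest formulation it may synthesize query points of its own.

Awasthi, Dann, Gentile, Sekhari and Wang \cite{source} asked whether active learning can be both provable and computationally efficient for rich classes of labeling functions. They gave a streaming algorithm based on the Neural Tangent Kernel, whose guarantees are informative when the target has small complexity relative to that kernel. Later work covers more general classes, but relies on optimization oracles \cite{zn,sssw}. None of these results says whether an efficient algorithm can learn a target that is itself a small network.

From random examples, the answer is believed to be negative \cite{ks,dv,cgkm}. This does not settle the active case, because chosen queries can remove computational obstacles as well as statistical ones. Chen, Klivans and Meka \cite{ckm} learn every ReLU network with one hidden layer in polynomial time from value queries, under Gaussian inputs. Hardness in the presence of such queries was known only at a larger constant depth \cite{cgkm}. We are left with the following question: \emph{At what depth does efficient neural active learning become impossible?}

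We show that the answer is two hidden layers. The learner knows the input distribution and receives exact real values at arbitrary points. The target has polynomially bounded rational weights. Even so, the regret of every polynomial-time learner over $T$ rounds is $(\frac12-o(1))T$, the regret of a fair coin. As with all such lower bounds, the results are conditional. On the hypercube we use a standard lattice assumption. For Gaussian inputs we use either the security of Goldreich's generator on expanders or a sparse variant of Learning with Errors.

The proof must overcome three difficulties. First, we need a function that looks random under adaptive queries and is very shallow. We show that the lattice function of \cite{bpr}, for a suitable modulus, is a rounded sum of ridge functions. Second, a network is continuous, so a learner can follow its linear pieces between inputs and undo the rounding. We implement rounding so that at most one of the second-layer units carrying secret information is ever active, and its value reveals only the output bit. Third, Gaussian inputs would normally cost an extra layer for conversion to bits. We avoid it by encoding the input through the Chinese remainder theorem, and by constructing pseudorandom functions whose values can be verified by local checks.

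\section{Preliminaries and Notation}\label{s:prel}

Instances $x\in\R^d$ are drawn from a marginal distribution $\cD$, and labels $y\in\{-1,+1\}$ satisfy $\P(y=1\mid x)=h(x)$. Let $\sigma(u)=\max\{0,u\}$. A network with $\ell$ hidden layers is a function
\[
h(x)=W_{\ell+1}\,\sigma\bigl(\cdots\sigma(W_1x+b_1)\cdots\bigr)+b_{\ell+1}.
\]
It has \emph{size} at most $S$ if it has at most $S$ inputs and $S$ units, and every weight and bias is a fraction whose numerator and denominator are at most $S$ in absolute value. We write $\cH_\ell(S)$ for the set of such networks that map $\R^d$ into $[0,1]$. Logarithms are in base two unless written $\ln$.

The learner is a randomized algorithm that knows $d$, $S$, $T$ and $\cD$. In round $t\in[T]$ it sees $x_t\sim\cD$, predicts $a_t$, and may then request $y_t$. Before the first round and between rounds, it may also make \emph{value queries}: it names any rational $x\in\R^d$ and receives $h(x)$ exactly. Real instances are read bit by bit, and each query or request takes at least one time step. The regret is
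\[
R_T=\sum_{t=1}^T\Bigl(\P(a_t\ne y_t\mid x_t,a_t)-\min\{h(x_t),1-h(x_t)\}\Bigr).
\]
Random guessing has $\E R_T\le T/2$. The protocol contains selective sampling. For $T=1$ it is batch learning with queries, and $\E R_1$ is the expected excess risk.

All distinguishers are Boolean circuits, so any auxiliary randomness they use can be fixed by averaging. Their \emph{advantage} is the absolute difference of their acceptance probabilities under two distributions. Two sequences of distributions are \emph{indistinguishable} if polynomial-size circuits have negligible advantage. A random function is \emph{pseudorandom} if it is indistinguishable from a uniformly random function for circuits that query it adaptively.

\subsection{Related work}

On the algorithmic side, Liu \cite{liu} learns sums of separated ridge functions with general activations from queries. Diakonikolas et al.\ \cite{dkktz} learn deeper networks agnostically from queries under Gaussian inputs, in time exponential in the width and the inverse accuracy.

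Hardness from random examples goes back to \cite{ks} for shallow threshold networks. Under Gaussian inputs and noiseless labels, it was proved for three hidden layers by Daniely and Vardi \cite{dv} and for two by Chen, Gollakota, Klivans and Meka \cite{cgkm}. The latter paper is the closest to ours. Its two-hidden-layer bound does not allow chosen queries, and its query lower bound adds layers to a network that already computes a pseudorandom function. From \cite{dv,cgkm} we take the idea of switching units off by a large penalty near cell boundaries.

Naor and Reingold \cite{nr} constructed pseudorandom functions by constant-depth majority circuits. Krause and Lucks \cite{kl} reached depth four under the decisional Diffie--Hellman assumption and ruled out depth two. To our knowledge, depth three had remained open under standard assumptions, although shallow candidates based on new conjectures exist \cite{dark}. Our starting point is the ring function of Banerjee, Peikert and Rosen \cite{bpr}. Its security argument, and its evaluation through discrete logarithms, are theirs (see also \cite{spring}). Our contribution is the depth analysis. Our treatment of rounding combines a decomposition of thresholds into equalities \cite{hp} with the digit-splitting and sum-of-squares device used in \cite{cfl}. Quadratic tests also appear in \cite{ks}.

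Applebaum and Raykov \cite{ar} obtained pseudorandom functions by running Goldreich's generator \cite{gol} on succinctly described expanders. We follow this plan with a new graph that fits into two hidden layers. The locally checkable functions we use resemble those in Valiant's depth reduction \cite{val}.

\section{Basic Construction}\label{s:basic}

Let $N$ range over powers of two, and let $d=d(N)\le\sqrt N$. Put $\mathcal R=\Z[X]/(X^N+1)$ and $\mathcal R_q=\mathcal R/q\mathcal R$, where $q$ is the product of the first $d^2$ primes congruent to $1$ modulo $2N$. By the quantitative form of Linnik's theorem \cite[Ch.~18]{ik}, the first $N$ such primes are at most $N^{O(1)}$.

\begin{assumption}[Ring Learning with Errors]\label{a:rlwe}
There is an efficiently sampleable distribution $\psi$ on elements of $\mathcal R$ with coefficient $\ell_1$-norm at most $2^d$ such that the following holds. For $s\sim\psi$, independent $e_i\sim\psi$ and independent uniform $a_i\in\mathcal R_q$, polynomially many pairs $(a_i,a_is+e_i)$ are indistinguishable from uniform pairs.
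\end{assumption}

This is the usual short-secret form of the problem, with $\psi$ a truncated discrete Gaussian. It is supported by worst-case reductions from ideal lattice problems, which hold for every modulus \cite{lpr,prs}. For $d=\log^2N$ the modulus is only quasi-polynomial. Our first result is the following.\footnote{Proofs are deferred to the appendix.}

\begin{theorem}\label{t:cube}
Suppose Assumption \ref{a:rlwe} holds with $d=\log^2N$. Fix $A>0$ and a learner with running time at most $S^A$. Along an infinite sequence of sizes $S$, in dimension $d=O(\log^2S)$, and for every $T\le S^A$, there is a target $h$ such that
\[
\E R_T\ \ge\ \bigl(\tfrac12-o(1)\bigr)\,T
\]
in each of the following settings:
\begin{enumerate}
\item $\cD$ is uniform on $\{0,1\}^d$, and $h\in\cH_2(S)$ is $\{0,1\}$-valued on $\{0,1\}^d$;
\item $\cD=\mathcal N(0,I_d)$ and $h\in\cH_3(S)$.
\end{enumerate}
\end{theorem}

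In the first setting the labels are noiseless, and the learner is still free to query off the hypercube. The obstacle is purely computational: the class has $2^{O(S^2\log S)}$ members, so the halving algorithm makes only $O(S^2\log S)$ mistakes. By adding irrelevant coordinates one may take $d=S$, so the theorem also covers networks whose size is polynomial in the dimension.

The construction is short to describe. Draw a uniform $a\in\mathcal R_q$ and $s_1,\dots,s_d\sim\psi$. For $z\in\{0,1\}^d$, let $u(z)\in\R/\Z$ be the constant coefficient of $a\prod_is_i^{z_i}$, divided by $q$. Since $\mathcal R_q$ splits into $M=Nd^2$ small fields, we can write
\begin{equation}\label{e:ridge}
u(z)=\sum_{j=1}^M\theta_j(w_j\cdot z)\pmod 1,
\end{equation}
with functions $\theta_j:\Z\to[0,1)$ and small integer vectors $w_j$. For a precision $L$, let $\topbit(v)=\ind{v\bmod 2^L\ge2^{L-1}}$ and define
\begin{equation}\label{e:f}
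f(z)=\topbit\Bigl(\sum_{j=1}^Mv_j(z)\Bigr),\qquad v_j(z)=\bigl\lfloor2^L\theta_j(w_j\cdot z)\bigr\rfloor .
\end{equation}
We then build a network that satisfies, at \emph{every} $x\in\R^d$,
\begin{equation}\label{e:mask}
h(x)=\tfrac12+\rho(x)\bigl(f(\pi(x))-\tfrac12\bigr),
\end{equation}
where the maps $\rho:\R^d\to[0,1]$ and $\pi$ do not depend on $f$. Thus an exact value of $h$ reveals at most one value of $f$.

Formula (\ref{e:f}) also determines the least depth at which majority circuits can be pseudorandom. Here a majority gate is a threshold gate with polynomially bounded integer weights.

\begin{theorem}\label{t:tc}
Suppose Assumption \ref{a:rlwe} holds with $d=\lfloor N^\gamma\rfloor$ for some $\gamma\in(0,\frac12)$. Then there is a pseudorandom function on $\{0,1\}^d$ computed by depth-three majority circuits of size $\poly(d)$.

Suppose moreover that, for some $\gamma'>\gamma$, circuits of size $2^{N^{\gamma'}}$ have advantage at most $2^{-N^{\gamma'}}$ in Assumption \ref{a:rlwe}, with as many pairs as they can read. Then circuits of size $2^{O(d)}$ that are given the whole truth table have advantage $2^{-\omega(d)}$.
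\end{theorem}

The depth is optimal by \cite{kl}. The second statement excludes natural proofs, in the sense of \cite{rr}, of superpolynomial lower bounds for depth-three majority circuits.

\section{Gaussian Inputs}\label{s:gauss}

The two-hidden-layer network of Theorem \ref{t:cube} differs from $\frac12$ only on tiny boxes around the vertices of the hypercube. Covering a Gaussian by translates of these boxes would take too many copies. We therefore move to a constant dimension and store many bits in each coordinate. This calls for a different kind of pseudorandom function, which we obtain from either of the next two assumptions.

A hypergraph on $N$ vertices, whose edges are ordered $k$-tuples of distinct vertices, is \emph{$\gamma$-expanding} if every set of $\nu\le N^\gamma$ edges covers at least $0.9k\nu$ vertices.

\begin{assumption}[Goldreich's generator on expanders]\label{a:exp}
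There is $\gamma\in(0,1)$ such that, for every $s$, there are arbitrarily large $k$ with a predicate $\Pi:\{0,1\}^k\to\{0,1\}$ satisfying the following. For every sequence of $\gamma$-expanding hypergraphs with at most $N^s$ edges, and for uniform $x\in\{0,1\}^N$, the string $(\Pi(x|_e))_e$ is indistinguishable from uniform.
\end{assumption}

\begin{assumption}[Sparse Learning with Errors]\label{a:sparse}
For every integer $s$ there is $k\ge s$ such that the following holds for every integer $C\ge2$, with $N$ a power of two and $q=N^C$. There are a distribution of maps $\Gamma_1,\dots,\Gamma_k:[N^s]\to[N]$ and a noise distribution on $\Z\cap[-\sqrt q,\sqrt q]$ such that
\[
\Bigl(\Gamma,\ \bigl(x_{\Gamma_1(t)}+\dots+x_{\Gamma_k(t)}+e_t\bmod q\bigr)_{t\in[N^s]}\Bigr)
\]
is indistinguishable from $\Gamma$ paired with a uniform vector. Here $x\in\Z_q^N$ is uniform and the $e_t$ are independent noise terms.
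\end{assumption}

Assumption \ref{a:exp} is the constant-locality, polynomial-stretch form of the expander assumption of \cite{gol,ar,ak}. The predicates of \cite{al} are the usual candidates. It quantifies over all expanders, and some versions with much longer stretch are false \cite{ost}. For this reason we give a second proof from an average-case assumption. Assumption \ref{a:sparse} is a variant of the sparse problem of \cite{jls}, with unit coefficients in place of random ones, and this variant has received less study. The intended distribution of $\Gamma$ is uniform conditioned on expansion.

\begin{theorem}\label{t:gauss}
Suppose Assumption \ref{a:exp} or Assumption \ref{a:sparse} holds. There is an absolute constant $\kappa>0$ with the following property. Fix $d\ge2$, let $\cD=\mathcal N(0,I_d)$, and fix a learner with running time at most $S^{\kappa d}$. Along an infinite sequence of sizes $S$, and for every $T\le S^{\kappa d}$, some $h\in\cH_2(S)$ forces
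\[
\E R_T\ \ge\ \bigl(\tfrac12-o(1)\bigr)\,T .
\]
In particular, no learner running in time $\poly(d,S)$ achieves $\E R_T\le0.49\,T$ on all of $\cH_2(S)$ under Gaussian inputs.
\end{theorem}

The theorem is tight in two respects. The depth cannot be lowered, by \cite{ckm}. The exponent is optimal up to a constant factor: every $h\in\cH_2(S)$ is $S^{O(1)}$-Lipschitz, so $S^{O(d)}$ queries on a grid give regret $O(T/S)$.

The main step is to build pseudorandom functions of the following form.

\begin{definition}
Split $\xi\in\{0,1\}^m$ into $r$ equal blocks. A Boolean function $f$ is \emph{$(r,\delta)$-local} if
\[
f(\xi)=\sum_\omega\prod_JC_{\omega,J}(\xi_J),
\]
where $\omega$ ranges over at most $2^{\delta m}$ certificates, $J$ ranges over sets of at most $\delta r$ blocks, and the checks $C_{\omega,J}$ are Boolean.
\end{definition}

In words, exactly one certificate passes all its checks when $f(\xi)=1$, and none does otherwise.

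\begin{theorem}\label{t:local}
Suppose Assumption \ref{a:exp} or Assumption \ref{a:sparse} holds. For every $\delta\in(0,1)$ there is $r\ge1/\delta$ with the following property. For $m$ tending to infinity through the multiples of a constant, there are distributions on $(r,\delta)$-local functions such that circuits of size $2^{O(m)}$ distinguish their truth tables from uniform with advantage $o(1)$.
\end{theorem}

Writing each check as a CNF gives an OR--AND--OR circuit of size $O(2^{2\delta m})$. Hence, under the same assumptions, depth-three Boolean circuits cannot be learned in polynomial time from membership queries under the uniform distribution. Depth-two circuits can \cite{jac}.

\section{Conclusions and Open Directions}

Under the stated assumptions, the freedom to choose queries makes ReLU networks efficiently learnable at one hidden layer and no further. An efficient guarantee for deeper targets must therefore depend on more than their size, as the kernel complexity term of \cite{source} does. Three questions remain.
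\begin{enumerate}
\item From Ring Learning with Errors alone, we need three hidden layers under Gaussian inputs. We do not know whether Theorem \ref{t:gauss} follows from a standard lattice assumption.
\item Our high-dimensional lower bounds are superpolynomial. It is open whether two hidden layers require time $\exp(S^{\Omega(1)})$.
\item The hard networks rely on exact cancellations, and the proofs say nothing about randomly perturbed weights.
\end{enumerate}

\appendix
\section{Appendix}

Section \ref{sa:basic} proves Theorems \ref{t:cube} and \ref{t:tc}. Section \ref{sa:gauss} derives Theorem \ref{t:gauss} from Theorem \ref{t:local} and proves the latter under Assumption \ref{a:exp}. Section \ref{sa:sparse} treats Assumption \ref{a:sparse}. Section \ref{sa:anc} contains three self-contained lemmas.

\subsection{Proofs for Section \ref{s:basic}}\label{sa:basic}

We begin by turning a learner into a distinguisher.

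\begin{lemma}\label{l:reduce}
Let $f$ be a random Boolean function and let $h$ be given by (\ref{e:mask}). Suppose that $\rho$ and $\pi$ are computable on rational inputs by circuits of size polynomial in $S$ and the input length. Put $\mu=\max_\xi\P_{x\sim\cD}(\rho(x)>0,\ \pi(x)=\xi)$. For every learner with running time $Q\ge T$, some $f$ in the support gives
\[
\E R_T\ge T\bigl(\tfrac12-Q\mu-\epsilon-\P(\rho(x)<1)\bigr),
\]
where $\epsilon$ is the best advantage against $f$ of a circuit of size $\poly(Q,S)$ making $Q+1$ queries.
\end{lemma}
\begin{proof}
Given an oracle $f$, simulate the protocol. By (\ref{e:mask}), each value query or label request costs at most one oracle call. Pick $t\in[T]$ uniformly and accept if $a_t\ne y_t$. Once the instances, $t$, the learner's coins and the randomness of the labels are fixed, this is a circuit of the stated kind.

Suppose the oracle is uniformly random. The at most $Q$ arguments queried before round $t$ are independent of $x_t$. So, with probability at least $1-Q\mu$, either $\rho(x_t)=0$ or $\pi(x_t)$ is a new argument. In both cases $y_t$ is a fair coin independent of $a_t$. The acceptance probability is therefore at least $\frac12-Q\mu$, and for our $f$ it is at least $\frac12-Q\mu-\epsilon$. The Bayes error is at most $\P(\rho(x)<1)$. Subtract it and choose an $f$ that attains the average.
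\end{proof}

Next we identify the functions that two hidden layers can implement without leaking information.

\begin{definition}
A function $f:\{0,\dots,n-1\}^d\to\{0,1\}$ has a \emph{$(P,\Lambda)$-test} if $f=\sum_\omega\ind{V_\omega=0}$ for at most $\Lambda$ functions $V_\omega\ge0$, each a sum of at most $\Lambda$ terms $\phi(w\cdot z)$. Here $w\in\Z_{\ge0}^d$, $\|w\|_1\le P$, and $\phi$ takes integer values in $[-\Lambda,\Lambda]$.
\end{definition}

\begin{lemma}\label{l:net}
Let $K=2P$ and let $1/\vartheta\ge4$ be an integer. There is $\rho:\R^d\to[0,1]$, depending only on $d,n,P,\Lambda,\vartheta$, with the following properties.
\begin{enumerate}
\item It vanishes outside the open boxes $z+(0,1/K)^d$, $z\in\{0,\dots,n-1\}^d$, and equals $1$ on the boxes $z+[\vartheta/K,(1-\vartheta)/K]^d$.
\item For every $f$ with a $(P,\Lambda)$-test, both $\rho$ and $x\mapsto\rho(x)(f(\lfloor x\rfloor)-\frac12)$ are networks with two hidden layers and size $(dnP\Lambda/\vartheta)^{O(1)}$. The product is read as zero where $\rho=0$.
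\end{enumerate}
\end{lemma}
\begin{proof}
Define $\beta:\R\to[0,1]$ as follows. It is $0$ on $[j+\vartheta/K,\,j+(1-\vartheta)/K]$ for $j=0,\dots,n-1$, it is $1$ outside the intervals $(j,j+1/K)$, and it is linear in between. Put
\[
B(x)=(\Lambda^2+1)\sum_{i=1}^d\beta(x_i),\qquad\rho(x)=\sigma(1-B(x)).
\]
This gives the first property.

For each term $\phi(w\cdot z)$, let $\tilde\phi$ equal $\phi(j)$ on $[j,j+\frac12]$ for $j=0,\dots,Pn$. Interpolate linearly between these intervals and extend by constants at both ends. Let $\tilde V_\omega(x)$ be the sum of the terms $\tilde\phi(w\cdot x)$. Then $\tilde V_\omega\ge-\Lambda^2$ everywhere. Consider the units
\[
U_\omega(x)=\sigma\bigl(1-\tilde V_\omega(x)-B(x)\bigr).
\]
Outside the open boxes $B\ge\Lambda^2+1$, so $U_\omega=0$. In the box of $z$ we have $w\cdot x\in w\cdot z+[0,\frac12]$, so $\tilde V_\omega(x)=V_\omega(z)$. This is a nonnegative integer, and hence $U_\omega(x)=\rho(x)\ind{V_\omega(z)=0}$. The required function is therefore $\sum_\omega U_\omega-\rho/2$.

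Each of $\beta$ and $\tilde\phi$ is a constant plus one ReLU per breakpoint, weighted by the change of slope. Using separate units for separate terms, the first layer has $O(\Lambda^2Pn+dn)$ units and the second has at most $\Lambda+1$. All slopes and breakpoints are fractions with polynomially bounded numerators and denominators.
\end{proof}

We now turn to the function (\ref{e:f}).

\begin{lemma}\label{l:ridge}
For all $a,s_1,\dots,s_d$, formula (\ref{e:ridge}) holds with $w_j\in\Z_{\ge0}^d$ and $\|w_j\|_1\le P_0=N^{O(1)}$.
\end{lemma}
\begin{proof}
Let $p$ be a prime factor of $q$. Since $p\equiv1\pmod{2N}$, the polynomial $X^N+1$ has $N$ distinct roots $\zeta\in\mathbb F_p$, and $\sum_\zeta\zeta^i=0$ for $0<i<N$. The constant coefficient of $G\in\mathcal R_q$ is thus $N^{-1}\sum_\zeta G(\zeta)$ modulo $p$. Let $c_p$ be the inverse of $q/p$ modulo $p$. Then $1/q\equiv\sum_pc_p/p\pmod1$, and so
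\[
u(z)=\sum_{p\mid q}\sum_\zeta\frac1p\Bigl[c_pN^{-1}a(\zeta)\prod_is_i(\zeta)^{z_i}\bmod p\Bigr]\pmod1 .
\]
Fix $p$, $\zeta$ and a generator $g$ of $\mathbb F_p^*$. If $s_i(\zeta)\ne0$, let $w_i\in[0,p-2]$ be its discrete logarithm. Otherwise let $w_i=dp$. The product over $i$ is $0$ when $w\cdot z\ge dp$, and is $g^{w\cdot z}$ otherwise. Each summand is therefore a function of $w\cdot z$, and $\|w\|_1\le d^2p$.
\end{proof}

The next lemma is the argument of \cite{bpr}, with room for our truncation.

\begin{lemma}\label{l:prf}
Let $L\le d^2$ and let $N$ be large. A circuit of size $Z$ making $Q$ queries has advantage at most $2d\epsilon+O(QM2^{-L})$ against (\ref{e:f}). Here $\epsilon$ is the best advantage in Assumption \ref{a:rlwe} of circuits of size $\poly(Z,N)$.
\end{lemma}
\begin{proof}
Define $G$ on binary strings of length at most $d$. On the empty string it equals $a$. For $v$ of length $i-1$, set $G(v0)=G(v)$ and $G(v1)=G(v)s_i+e_v$, with independent $e_v\sim\psi$.

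In hybrid $i$, the values on strings of length $i$ are independent and uniform, and longer strings follow the recursion. To compare hybrids $i-1$ and $i$, assign a fresh challenge pair to $(G(v0),G(v1))$ when a prefix $v$ of length $i-1$ is first queried, and simulate the later levels. Pairs $(a',a's_i+e)$ give hybrid $i-1$, and uniform pairs give hybrid $i$. Hence $G$ on $\{0,1\}^d$ is distinguished from a uniform function with advantage at most $d\epsilon$.

The difference $G(z)-a\prod_is_i^{z_i}$ is a sum of at most $d$ products, each of at most $d$ samples from $\psi$. The $\ell_1$-norm is submultiplicative on $\mathcal R$, so this difference has norm at most $d2^{d^2}$. Let $\tilde u(z)$ be the constant coefficient of $G(z)$ divided by $q$. Since $q\ge(2N)^{d^2}$, the distance modulo $1$ between $\tilde u(z)$ and $2^{-L}\sum_jv_j(z)$ is at most $dN^{-d^2}+M2^{-L}\le2M2^{-L}$. Apply Lemma \ref{l:close}.
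\end{proof}

\begin{proof}[Proof of Theorem \ref{t:cube}]
Let $D$ be an integer constant, to be chosen. Put $b=D\log N$ and $L=bD$. Lemma \ref{l:round} writes $f=\sum_\omega\ind{V_\omega=0}$, where each term of $V_\omega$ depends on one pair $(v_j,v_{j'})$. Since $0\le w_j\cdot z\le P_0$, this pair is a function of the single form $(w_j+(P_0+1)w_{j'})\cdot z$. As $M\le N^2$, the function $f$ has a $(P,\Lambda)$-test with $P=N^{O(1)}$ and $\Lambda=N^{O(D)}$.

Apply Lemma \ref{l:net} with $n=2$ and $\vartheta=\frac14$. Translate the input by $1/(2K)$ in each coordinate and add $\frac12$ to the output. This gives a network of the form (\ref{e:mask}), with $\rho=1$ and $\pi(z)=z$ on the hypercube. In the first setting $\mu=2^{-d}$.

For the second setting, prepend the layer $x_i\mapsto\sigma(d^2x_i)-\sigma(d^2x_i-1)$. The form (\ref{e:mask}) is preserved. A Gaussian point is mapped to a vertex with probability at least $1-1/d$, and $\mu\le(\frac12+d^{-2})^d=O(2^{-d})$.

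For large $N$, both networks have size at most $S=N^{C_0D}$, where $C_0$ is an absolute integer constant. Take $D=\lceil C_0A\rceil+3$ and $Q=S^A$. Then $Q$ is polynomial in $N$, so $Q\mu=o(1)$. Also
\[
QM2^{-L}\le N^{C_0AD+2-D^2}=o(1).
\]
Lemmas \ref{l:prf} and \ref{l:reduce} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:tc}]
Take $L=d^2$. Both security statements follow from Lemma \ref{l:prf}.

Each $v_j$ is a constant plus an integer combination of the majority gates $\ind{w_j\cdot z\ge i}$, $i\in[P_0]$. So $\Sigma=\sum_jv_j$ is an affine function of polynomially many majority gates, and
\[
f=\sum_{i=0}^{M-1}\Bigl(\ind{\Sigma\ge(i+\tfrac12)2^L}-\ind{\Sigma\ge(i+1)2^L}\Bigr).
\]
Comparing the right side with $1$ gives a depth-three threshold circuit in which only the middle layer has large weights. Goldmann, H\aa stad and Razborov \cite{ghr} proved that a majority of polynomially many arbitrary threshold gates can be computed by a depth-two majority circuit of polynomial size. Apply their theorem to the upper two layers.
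\end{proof}

\subsection{Proofs for Section \ref{s:gauss}}\label{sa:gauss}

\begin{proof}[Proof of Theorem \ref{t:gauss} from Theorem \ref{t:local}]
Take $\delta=1/d^2$ and draw $f$ as in Theorem \ref{t:local}. Let $g=m/r$ be the block length. Both $d$ and $r$ stay fixed as $m\to\infty$.

\emph{Encoding.} Choose distinct primes $p_1,\dots,p_r\in[2^g,2^{g+1}]$. Assign each block $j$ to a coordinate $i(j)\in[d]$, so that every coordinate receives at least $\lfloor r/d\rfloor$ blocks. Put $n=2^{g\lfloor r/d\rfloor}$. For $z\in\{0,\dots,n-1\}^d$, let the $j$-th block of $\xi(z)$ be
\[
(z_{i(j)}\bmod p_j)\bmod2^g .
\]
By the Chinese remainder theorem, the residues modulo the $p_j$ determine $z$. So the map $z\mapsto\xi(z)$ is at most $2^r$-to-one.

\emph{Each check is a ridge function.} For a set $J$ of at most $\delta r$ blocks, let $P_J=\prod_{j\in J}p_j$ and define $w$ by
\[
w\cdot z=\sum_{j\in J}(P_J/p_j)\,z_{i(j)} .
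\]
Modulo $p_j$, for $j\in J$, this is an invertible multiple of $z_{i(j)}$. Hence $w\cdot z$ determines $\xi(z)_J$. Taking $V_\omega=\sum_J(1-C_{\omega,J})$, we see that $z\mapsto f(\xi(z))$ has a $(P,\Lambda)$-test with $P,\Lambda=O(2^{\delta m})$.

\emph{Tiling.} Apply Lemma \ref{l:net} with $\vartheta=1/m$, and call its mask $\rho_0$. The map $x'_i=\frac n{2m}(x_i+m)$ sends $[-m,m]^d$ onto $[0,n]^d$. For each $o\in\{0,\dots,K-1\}^d$, evaluate a copy of the network at $x'-o/K$. Let $h$ be $\frac12$ plus the sum of these copies. The open boxes $z+o/K+(0,1/K)^d$ are disjoint, and $\lfloor x'\rfloor=z$ on each. Therefore (\ref{e:mask}) holds with
\[
\rho(x)=\sum_o\rho_0(x'-o/K),\qquad\pi(x)=\xi(\lfloor x'\rfloor).
\]
The size is $K^d(dnP\Lambda m)^{O(1)}$. We have $K^d=O(2^{m/d})$ and $n\le2^{m/d}$. So for large $m$ the size is at most $S=\lceil2^{C_1m/d}\rceil$, where $C_1$ is absolute.

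\emph{Gaussian mass.} If $\rho(x)<1$, then some $x_i$ lies outside $[-m,m]$, or in a periodic set of density $2/m$ whose period $2m/(nK)$ tends to zero. Thus $\P(\rho(x)<1)=o(1)$. Each value of $\lfloor x'\rfloor$ has probability at most $(2m/n)^d$, and $n^d\ge2^{m/2}$ because $r\ge d$. Hence $\mu=O(m^d2^{-m/2})$.

Let $\kappa=1/(4C_1)$. Then $Q=S^{\kappa d}=O(2^{m/4})$ and $Q\mu=o(1)$. The distinguisher of Lemma \ref{l:reduce} has size $2^{O(m)}$, so its advantage is $o(1)$, and that lemma gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:local} under Assumption \ref{a:exp}]
We build an expander with one edge for each input $\xi$. Each vertex of this edge will be determined by a few blocks of $\xi$ together with a short, locally checkable color.

Put $a=\lceil3/\delta\rceil$, $t=a^2$, $\lambda=1/(16a)$, $s=32a^3$ and $N=2^{m/s}$. These do not depend on $k$. We take $k$ and $\Pi$ from the assumption, with $k$ sufficiently large in terms of $a$ and $\gamma$.

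\emph{Views and colors.} Index the $r=a^k$ blocks by $[a]^k$. The $j$-th \emph{view} of $\xi$ is its restriction $\xi_{J_j}$ to the blocks $J_j=\{i:i_j=1\}$. Separately, divide the blocks into $a$ groups according to $i_1$. Regard each block as an element of $\mathbb F_{2^{m/r}}$. For each group, take the syndrome of a Reed--Solomon code with $r/a^2$ parity symbols. Let $\chi_0(\xi)$ be the list of these syndromes, which has $m/a$ bits.

Distinct inputs with the same $\chi_0$ differ in more than $r/a^2$ blocks. Any $t$ views together miss only $r(1-1/a)^t\le re^{-a}\le r/a^2$ blocks. Consequently,
\begin{equation}\label{e:det}
\text{$\chi_0(\xi)$ and any $t$ views of $\xi$ determine $\xi$.}
\end{equation}
For $j\in[k]$, let $\chi_j$ be an independent uniformly random function of the $j$-th view, with $m/(ak)$ output bits. The color $\chi=(\chi_0,\dots,\chi_k)$ has $2m/a$ bits.

\emph{Color classes expand.} For a set $Y$ of inputs, let $e(Y)=\sum_j|\{\xi_{J_j}:\xi\in Y\}|$. Call $Y$ \emph{critical} if $|Y|\le N$, $\chi_0$ is constant on $Y$, and $Y$ is inclusion-minimal with $e(Y)<0.95k|Y|$. This notion does not involve $\chi_1,\dots,\chi_k$. We show that with high probability no critical set is monochromatic.

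Let $Y$ be critical, of size $\nu$. By minimality, $e(Y)-e(Y\setminus\{\xi\})<0.95k$ for each $\xi\in Y$. So $\xi$ shares more than $k/20$ of its views with other members of $Y$. By (\ref{e:det}), it shares fewer than $t$ with any one member. It therefore has at least $k/(20t)$ distinct partners that agree with it on distinct views. In particular $\nu\ge5$.

Mark each member of $Y$ independently with probability $\lambda$. For large $k$, a given member has fewer than $t$ marked partners with probability at most $\lambda$. Let $Y_0$ consist of the marked members and those with fewer than $t$ marked partners. Some outcome has $|Y_0|\le2\lambda\nu$. By (\ref{e:det}), every other member is specified by $t$ pairs, each naming a view and an element of $Y_0$. The number of critical sets of size $\nu$ is thus at most
\[
\nu\cdot2^{2\lambda\nu m}\cdot(k\nu)^{t\nu}\le2^{4\lambda\nu m}=2^{\nu m/(4a)},
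\]
where we used $(k\nu)^t\le N^{2t}=2^{\lambda m}$.

Minimality also gives $e(Y)\ge0.95k(\nu-1)$. So $Y$ is monochromatic with probability
\[
2^{-\frac m{ak}(e(Y)-k)}\le2^{-\frac ma(0.95\nu-1.95)}\le2^{-\nu m/(2a)} .
\]
The union bound over all critical sets is $o(1)$. Fix a coloring in which none is monochromatic. Splitting by color, any $\nu\le N$ inputs then give at least $0.95k\nu$ distinct triples $(j,\chi(\xi),\xi_{J_j})$.

\emph{The hypergraph.} Take $k$ disjoint subsets of $[N]$, each of size $\lfloor N/k\rfloor$. Map every triple with first entry $j$ to an independent uniform element of the $j$-th subset. The images of the $k$ triples of $\xi$ form its edge, so there are $2^m=N^s$ edges.

Fix $\nu\le N^\gamma$ edges and reveal the images of their triples one at a time. Each repeats an earlier image with probability at most $2kN^{\gamma-1}$. Covering fewer than $0.9k\nu$ vertices requires at least $k\nu/20$ repeats. The hypergraph therefore fails to be $\gamma$-expanding with probability at most
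\[
\sum_{\nu\ge1}\Bigl(N^s\,2^k\,(2kN^{\gamma-1})^{k/20}\Bigr)^\nu ,
\]
which is $o(1)$ when $k(1-\gamma)>20s$. Fix an expanding outcome.

\emph{The function.} Draw $x\in\{0,1\}^N$ uniformly, and let $f(\xi)$ be $\Pi$ applied to the bits of $x$ on the edge of $\xi$. Since $2^{O(m)}=\poly(N)$, Assumption \ref{a:exp} makes the truth table pseudorandom. A certificate consists of a color and a string in $\Pi^{-1}(1)$. There are at most $2^{2m/a+k}\le2^{\delta m}$ certificates. Each group checks its syndrome, and the $j$-th view checks $\chi_j$ and the $j$-th bit of the string. Every check reads $r/a\le\delta r$ blocks, and only the true color and true bits can pass.
\end{proof}

\subsection{Extension to sparse Learning with Errors}\label{sa:sparse}

We now prove Theorem \ref{t:local} under Assumption \ref{a:sparse}. Starting from one random table indexed by the whole input, we repeatedly replace each table by a sum of tables that read a smaller part of it. The addresses that can no longer be read are recovered from a short list of parities shared by all the tables. This use of parities is inspired by coded caching \cite{mn}.

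\paragraph{Parameters.} Put $a=\lceil2/\delta\rceil$ and $s=12a^3$, and take $k\ge s$ from the assumption. Let
\[
B=2k^32^k,\qquad\Delta=\binom Bk,\qquad H=\Bigl\lceil\frac{5\Delta}B\ln a\Bigr\rceil,\qquad q=2^{4m}.
\]
Place the $r=\Delta^H$ blocks at the leaves of a $\Delta$-ary tree of depth $H$. Name the children of each internal node by the $k$-subsets $I$ of $[B]$. The \emph{content} of a node is the part of $\xi$ below it. At depth $i$ we identify contents with $[N_i^s]$, where $N_i=2^{m/(s\Delta^i)}$. Both $q$ and $2^m$ are constant integer powers of each $N_i$.

Independently for each depth $i\ge1$, draw the maps of Assumption \ref{a:sparse} for $(N_i,q)$. Let $\Gamma$ denote all these maps. Consider a child $I$ of a node $v$, and let $b$ be the $j$-th smallest element of $I$. Write $\alpha_{v,I,b}$ for the result of applying the $j$-th map of the child's depth to its content, viewed as a bit string. The color $\chi(\xi)$ is the list of all parities
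\[
\chi_{v,b}=\bigoplus_{I\ni b}\alpha_{v,I,b},\qquad v\text{ internal},\ b\in[B].
\]
Since $B\le\Delta$, its length is $HBm/(s\Delta)\le(5\ln a+1)m/s\le6am/s$.

For a set $V$ of nodes, a \emph{table on $V$} is a uniformly random $\Z_q$-valued function of a color and the contents of $V$. It is evaluated at $\chi(\xi)$ and the actual contents.

\begin{lemma}\label{l:shrink}
For each $i=0,\dots,H$ there is a list of $O(1)$ sets of nodes at depth $i$, each containing at most a fraction $(1-\frac B{5\Delta})^i$ of those nodes, with the following property. Let $F_i$ be the sum of independent tables on these sets. There is an error function $E_i$, independent of the tables given $\Gamma$ and bounded by $O(\sqrt q)$, such that $(\Gamma,F_i+E_i)$ is indistinguishable from $\Gamma$ paired with a uniform function. Indistinguishability refers to full truth tables, and constants do not depend on $m$.
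\end{lemma}
\begin{proof}
For $i=0$, use one table on the root and $E_0=0$. Assume the claim for $i-1$, and consider one of its tables, on a set $V$. Its arguments are the color and the contents of all children of nodes in $V$.

By Assumption \ref{a:sparse}, a uniform function of $(t,c)$, with $t\in[N_i^s]$, is indistinguishable from
\[
\sum_{j=1}^kX(\Gamma_j(t),c)+e(t,c),
\]
where $X$ is uniform and $e$ is independent noise. This follows from a hybrid over the $2^{O(m)}$ values of $c$, and it holds jointly with $\Gamma$. Make this replacement for each child in turn, with $c$ standing for all the other arguments. The table becomes $\sum_\tau X_\tau+E_V$, where
\[
X_\tau=X\bigl(\chi,\ (\alpha_{v,I,\tau_v(I)})_{v\in V,\,I}\bigr).
\]
Here $X$ is a new uniform function, and $\tau$ ranges over all choices $\tau_v(I)\in I$. The error $E_V$ is a sum of $O(1)$ noise terms and is independent of $X$. Do this for every table of $F_{i-1}$. All objects involved are computed from $\Gamma$ and independent randomness by circuits of size $2^{O(m)}$, so the total stays pseudorandom.

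Fix $V$ and $\tau$. For each $v\in V$, Lemma \ref{l:private} gives a family $\mathcal U_v$ of at least $B/5$ children such that, for $I\in\mathcal U_v$, the element $b=\tau_v(I)$ lies in no other member of $\mathcal U_v$. For such $I$,
\[
\alpha_{v,I,b}=\chi_{v,b}\oplus\bigoplus_{I'\ni b,\ I'\notin\mathcal U_v}\alpha_{v,I',b}.
\]
So $X_\tau$ is a function of $\chi(\xi)$ and the contents of $V_\tau$, the set of children outside the families $\mathcal U_v$.

Now add a fresh independent table on $V_\tau$ for every pair $(V,\tau)$. Adding them preserves pseudorandomness. Given $\Gamma$, the noise and the functions $X$, each $X_\tau$ merely shifts its fresh table, so the shifted tables are still independent and uniform. The total is therefore distributed as $F_i+E_i$, for the list of sets $V_\tau$ and the error $E_i=E_{i-1}+\sum_VE_V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:local} under Assumption \ref{a:sparse}]
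Let $f=\topbit(F_H)$ with $L=4m$. Apply Lemmas \ref{l:shrink} and \ref{l:close}, with $Q=2^m$ and $\eta=O(2^{-2m})$. They show that the truth table of $f$ is distinguished from uniform with advantage $o(1)$.

It remains to check locality. The function $F_H$ is a sum of $M=O(1)$ tables, each of which reads the color and at most $r/a$ blocks. Divide the children of the root into at most $2a$ groups of at most $\Delta/a$ children each. Every address $\alpha_{v,I,b}$ depends on just one group. So $\chi$ is the XOR of at most $2a$ partial colors, one for each group. Their total length is at most $12a^2m/s=m/a$.

Apply Lemma \ref{l:round} to the $M$ table values, with $b=D=\lceil2\sqrt m\rceil$. A certificate lists the partial colors, an index $\omega$ from that lemma, and claimed values of the $M^2$ terms of $V_\omega$ that sum to zero. There are at most $2^{m/a+O(\sqrt m)}\le2^{\delta m}$ certificates. Each group checks its partial color. Each term is checked, using the claimed color, from at most $2r/a\le\delta r$ blocks. Exactly one certificate passes if $f=1$, and none passes otherwise.
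\end{proof}

\subsection{Ancillary technical lemmas}\label{sa:anc}

\begin{lemma}[Rounding by small quadratic tests]\label{l:round}
Let $1\le L\le bD$ be integers. For all $v_1,\dots,v_M\in\{0,\dots,2^L-1\}$,
\[
\topbit\Bigl(\sum_jv_j\Bigr)=\sum_\omega\ind{V_\omega(v)=0},\qquad V_\omega(v)=\sum_{j,j'}V_{\omega,j,j'}(v_j,v_{j'})\ge0,
\]
where $\omega$ takes at most $4LM^{2D+3}$ values and each term is an integer of absolute value at most $2DM^24^b$.
\end{lemma}
\begin{proof}
Let $\Sigma_\ell=\sum_j\lfloor v_j/2^\ell\rfloor$, and let $I_\ell$ be the integer interval $[2^\ell\Sigma_\ell,\ 2^\ell\Sigma_\ell+M(2^\ell-1)]$. Since $2\Sigma_{\ell+1}\le\Sigma_\ell\le2\Sigma_{\ell+1}+M$, we have $I_\ell\subseteq I_{\ell+1}$. The function $\topbit$ is constant on $I_0=\{\sum_jv_j\}$ and is not constant on $I_L$. So there is exactly one $\ell<L$ for which it is constant on $I_\ell$ and not on $I_{\ell+1}$.

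For this $\ell$, the interval $I_{\ell+1}$ contains a multiple of $2^{L-1}$ lying in $(0,M2^L)$. There are fewer than $2M$ such multiples, and each allows at most $M$ values of $\Sigma_{\ell+1}$. Given $\Sigma_{\ell+1}$, there are $M+1$ possible values of $\Sigma_\ell$. Thus the event $\topbit=1$ is a disjoint union of at most $4LM^3$ events, each prescribing a pair $(\Sigma_{\ell+1},\Sigma_\ell)$.

Consider an equation that prescribes the sum of $M$ nonnegative integers below $2^L$. Write them with $D$ digits in base $2^b$, and let $c_0,\dots,c_{D-1}\in[0,M2^b)$ be the column sums. The prescribed total and $c_0,\dots,c_{i-1}$ determine $c_i$ modulo $2^b$, leaving at most $M$ choices. So the equation is a disjoint union of at most $M^D$ events that prescribe all the column sums.

Doing this for both equations gives at most $4LM^{2D+3}$ disjoint events. Each has the form
\[
\sum_jx_i^{(j)}(v_j)=0\qquad\text{for } i=1,\dots,2D,
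\]
with integers $|x_i^{(j)}|\le M2^b$, after absorbing the prescribed value into the term $j=1$. Take $V_\omega=\sum_i\bigl(\sum_jx_i^{(j)}\bigr)^2$ and expand the squares.
\end{proof}

\begin{lemma}[Rounding hides small errors]\label{l:close}
Let $u$ and $\tilde u$ be jointly distributed functions into $\R/\Z$, at distance at most $\eta\ge1/q$ everywhere. Suppose $\tilde u$ takes values in $\frac1q\Z/\Z$, and circuits of size $\poly(Z,\log q)$ distinguish it from a uniform such function with advantage at most $\epsilon$. Then a circuit of size $Z$ making $Q$ queries has advantage at most $2\epsilon+O(Q\eta)$ against $\ind{u\in[\frac12,1)}$.
\end{lemma}
\begin{proof}
Run the circuit on $\ind{\tilde u\in[\frac12,1)}$. Its advantage there is at most $\epsilon+Q/q$. This run coincides with the run on $\ind{u\in[\frac12,1)}$ unless some queried value of $\tilde u$ is within $\eta$ of $0$ or $\frac12$. That event can be tested from $\tilde u$, and it has probability $O(Q\eta)$ for a uniform function. So it has probability at most $\epsilon+O(Q\eta)$.
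\end{proof}

\begin{lemma}[Private representatives]\label{l:private}
Let $k\ge2$ and $B=2k^32^k$. Suppose $\tau$ chooses an element $\tau(I)\in I$ from every $k$-subset $I$ of $[B]$. Then there is a family $\mathcal U$ of at least $B/5$ such subsets with $\tau(I)\notin I'$ for all distinct $I,I'\in\mathcal U$.
\end{lemma}
\begin{proof}
Call $I\setminus\{b\}$ a \emph{kernel} of $b$ if $\tau(I)=b$. Call $b$ \emph{rich} if it has $2^k$ pairwise disjoint kernels, and \emph{poor} otherwise. For poor $b$, the union $W_b$ of a maximal disjoint family of kernels has fewer than $k2^k$ elements and meets every kernel of $b$.

Suppose there were $n>k^32^k$ poor elements. In a random $k$-subset $I$ of them, the expected number of ordered pairs $(b,b')$ with $b'\in W_b$ is at most $k(k-1)\,k2^k/(n-1)<1$. So some $I$ has no such pair. For $b=\tau(I)$, the kernel $I\setminus\{b\}$ then misses $W_b$, which is a contradiction. Hence at least $B/2$ elements are rich.

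Let $Z$ be a uniformly random subset of $[B]$. A rich $b$ lies outside $Z$ and has a kernel inside $Z$ with probability at least
\[
\tfrac12\Bigl(1-(1-2^{1-k})^{2^k}\Bigr)\ge\tfrac12(1-e^{-2})>\tfrac25 .
\]
Fix $Z$ for which at least $B/5$ elements have this property. For each such $b$, put into $\mathcal U$ the union of $\{b\}$ with one of its kernels inside $Z$. Every $I\in\mathcal U$ has $I\setminus Z=\{\tau(I)\}$, and these elements are distinct.
\end{proof}

\end{document}
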